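# Lower bounds on the sample complexity of multistage stochastic programs beyond the SAA method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stagewise independent $T$-stage programs with sub-Gaussian, Lipschitz value functions, Reaiche (2016) showed that the Sample Average Approximation (SAA) method succeeds with order $(T-1)^2$ observations per stage, up to logarithms. This amounts to $(T-1)^3$ observations in total and to a factor $(T-1)^{2(T-1)}$ in the number of scenarios. We ask whether another method can find a good first-stage decision with less data.

For methods with deterministic sample sizes we determine the optimal total up to a constant factor, at a fixed confidence level, when the Lipschitz bound is large enough and the tolerance small enough relative to the noise. SAA attains it. If the sizes depend only on the tolerance and the constants of the class, the factor $(T-1)^{2(T-1)}$ is then unavoidable, whatever is done with the data.

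For arbitrary randomized and adaptive methods, we prove that in dimension $n$, at any small fixed tolerance, order $T^{\kappa_n}$ observations are necessary. Here $\kappa_1>2.14$ and $\kappa_n=3-O(1/\log n)$, so no exponent below $3$ is valid in all dimensions. The hard instances are nonconvex. They hide the optimal first-stage decision in an iterated secret sharing scheme, whose memory is stored in a Cantor set.

**Keywords:** Stochastic programming, Monte Carlo sampling, Complexity, Minimax lower bounds

## 1 Introduction

A $T$-stage stochastic program with independent random vectors $\xi_2,\dots,\xi_T$ can be written as

$$\min_{x_1\in X_1}\{f(x_1):=F_1(x_1)+\mathcal Q_2(x_1)\},\tag{1}$$

where $\mathcal Q_{T+1}:=0$ and, for $t=T,\dots,2$,

$$Q_t(x_{t-1},\xi_t):=\inf_{x_t\in X_t(x_{t-1},\xi_t)}\{F_t(x_t,\xi_t)+\mathcal Q_{t+1}(x_t)\},\qquad \mathcal Q_t(x_{t-1}):=\mathbb E\,Q_t(x_{t-1},\xi_t).$$

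We call the continuous costs $F_t$ and the constraints $X_t$ the *model*. The optimizer knows the model and has access to the distributions only through sampling. The aim is an $\epsilon$-solution, that is, a point $x_1\in X_1$ with $f(x_1)\le\inf_{X_1}f+\epsilon$.

The SAA method replaces the law of $\xi_t$ by the empirical law of $N_t$ observations. Extending Shapiro [13], Reaiche [10] proved that, at a fixed confidence level, it suffices to take each $N_t$ of order

$$\frac{\sigma^2 n\,(T-1)^2}{\epsilon^2}\,\log\frac{M(T-1)}{\epsilon}.\tag{2}$$

Here $n$ is the dimension of the decisions, $\sigma$ is a sub-Gaussian constant, and $M$ bounds the product of a diameter and a Lipschitz constant. A central point of [10] is the resulting factor $(T-1)^{2(T-1)}$ in the number $\prod_tN_t$ of scenarios.

The square in (2) comes from adding the absolute values of $T-1$ errors. Independent centered errors would require only order $T$ observations per stage, or $T^2$ in total. The errors of SAA are asymptotically centered in regular problems with a unique optimal policy [8], but minimization can also create a bias that accumulates over the stages. Javeed and Milz [5, Example 1.1] exhibit this for the optimal value, and Reaiche [11] obtains a lower bound for SAA with an extra factor depending on $T$.

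Such results leave open whether the difficulty belongs to the method or to the problem. In the example of [5] the bias disappears when the sample is recentered. Even with unknown means, a sum of absolute values can be estimated more accurately, by a logarithmic factor, than by substituting sample means [4]. A method might also measure the bias at a few random stages and extrapolate. Finally, a method for (1) need not learn a whole policy, which is the usual task in reinforcement learning (see [6]). In our examples it has to output only one bit.

In section 2 we define the sample complexity of arbitrary methods on the class of problems considered in [10].

In section 3 we treat deterministic sample sizes, assuming $M\ge256n^2\sigma$ and $\epsilon\le\sigma/80$. We show that the only possible gain in order over (2) is to replace its logarithm by $\log(M/\sigma)$.

In section 4 we allow randomized and adaptive sampling. The same conclusion holds for the total number of observations when $\epsilon$ is exponentially small in $T$. For small fixed $\epsilon$ and $M\ge\sigma$, we prove a lower bound of order $\sigma^2T^{\kappa_n}/\epsilon^2$, where $\kappa_n>2$ for every $n$ and $\kappa_n\to3$. To our knowledge, these lower bounds are new.

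Our constructions use Shamir's secret sharing scheme [12] and its analogue for linear codes [7]. Hiding information by means of a large dual distance is a known technique in property testing [2], and recursive substitution was used for query lower bounds in [1]. The testing of branching programs [9, 3] is a noiseless relative of our problem. The specific difficulty here is that the memory required by the code must fit into $n$ real variables, with a Lipschitz constant that does not grow with $T$.

The concluding remarks are followed by three appendices, which contain the longer proofs.

## 2 Sample Complexity for Arbitrary Methods

Fix $T\ge2$, $n\in\mathbb N$, $\sigma,M,\beta>0$ and $\gamma>1$. Norms are Euclidean unless indicated, and $\log$ is the natural logarithm. Let $\mathcal C$ be the class of [10, Corollary 2]. It consists of the stagewise independent problems with $f$ finite on $X_1$ that satisfy, for $t=1,\dots,T-1$:

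- **(Mt.1)** The feasible decisions of stage $t$ lie in a compact set $\mathcal X_t\subseteq\mathbb R^{n_t}$ of diameter $D_t$, where $n_t\le n$.
- **(Mt.2)** For $x\in\mathcal X_t$ and $z\in\mathbb R$, we have $\mathbb E\exp\{z(Q_{t+1}(x,\xi_{t+1})-\mathcal Q_{t+1}(x))\}\le\exp\{\sigma^2z^2/2\}$.
- **(Mt.3)** Almost surely, $Q_{t+1}(\cdot,\xi_{t+1})$ is $\chi_t(\xi_{t+1})$-Lipschitz on $\mathcal X_t$. The moment generating function of $\chi_t$ is finite near zero. With $L_t:=\mathbb E\chi_t$, we have $D_tL_t\le M$ and $\sup_z\{z\gamma L_t-\log\mathbb Ee^{z\chi_t}\}\ge\beta$.
- **(Mt.4)** Almost surely, the restriction of $X_{t+1}(\cdot,\xi_{t+1})$ to $\mathcal X_t$ is continuous.

In our examples $\chi_t$ is a positive constant, so the supremum in (Mt.3) is $+\infty$.

**Definition 1** (*Methods*). A method is given $\epsilon$, the constants of the class (including $T$) and the model. It draws independent observations one at a time, each from a stage of its choice, and then returns a point of $X_1$. Its choices may be random and may depend on earlier observations. Let $N_t$ be the number of observations of $\xi_t$ that it draws.

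- The method is *reliable* if, on every instance of the class, it returns an $\epsilon$-solution with probability at least $2/3$.
- It has a *deterministic design* if $N_2,\dots,N_T$ are functions of the given information alone.
- It is *oblivious* if, in addition, these numbers do not depend on the model.

Computation is not restricted. The sample sizes (2) are oblivious.

**Definition 2** (*The Sample Complexity of the Class*). We denote by $\Sigma_{\rm ad}(\epsilon)$ the least worst-case value of $\sum_tN_t$ over all reliable methods. We denote by $\Sigma_{\rm det}(\epsilon)$ the same quantity for reliable methods with a deterministic design, and by $\Pi_{\rm obl}(\epsilon)$ the least value of $\prod_tN_t$ for reliable oblivious methods.

In [10] the sample sizes may also depend on the unknown distribution. We cannot allow this, since an arbitrary method could read the answer from the sizes.

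Our benchmark is

$$N_*:=\frac{\sigma^2n\,(T-1)^2}{\epsilon^2}\log\frac M\sigma .$$

The following refinement of (2) is a routine application of chaining. We prove it in appendix C for comparison with the lower bounds.

**Proposition 1** *If $M\ge2\sigma$ and $\epsilon\le\sigma$, then SAA with $N_t=\lceil CN_*\rceil$ for all $t$, solved to accuracy $\epsilon/2$, is reliable. The constant $C$ depends only on $\gamma$ and $\beta$.*

All our examples are built from *path problems*. Take finite layers of nodes $V_2,\dots,V_T$, with at least one arc from each node of $V_t$ to $V_{t+1}$ for $t<T$. The decisions trace a path through the layers. Its node $v\in V_t$ is chosen at stage $t-1$ and costs $\langle a(v),\xi_t\rangle$. The vector $\xi_t\in\{\pm1\}^m$ has independent coordinates, and $\|a(v)\|_\infty\le\sigma/\sqrt m$.

Let $W(v)$ be the least expected cost of a path from $v$ to the last layer, including the cost of $v$. Then $f=W$ on $V_2$, and

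$$Q_t(v,\xi_t)=W(v)+\langle a(v),\xi_t-\mathbb E\xi_t\rangle.\tag{3}$$

The next two lemmas are proved in appendix A. The first one places a path problem in $\mathcal C$.

**Lemma 1** *Let $g_0,\dots,g_J$ be positive integers. Suppose that the nodes of each layer have distinct addresses $(y_0,\dots,y_J)$, where $y_j$ ranges over a set of at most $g_j^n$ elements. Suppose also that, within each layer:*

*(a) $a(v)$ is determined by $y_0$, and $\|a(v)\|_1\le a_{\max}$;*

*(b) $|W(v)-W(v')|\le\omega_j$ whenever the addresses of $v$ and $v'$ first differ in position $j$.*

*If*

$$4\sqrt n\,\Big[8g_0a_{\max}+\max_{0\le j\le J}\omega_j\prod_{i=0}^j(2g_i)\Big]\le M,\tag{4}$$

*then the nodes of each layer can be placed in $[0,1]^n$ so that (3) is $M/(4\sqrt n)$-Lipschitz in $v$, and the path problem can be written as an instance of $\mathcal C$. The placement and the model do not depend on the distributions.*

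The second lemma concerns a randomly chosen distribution. Let the *secret* $s$ be uniform on $\{0,1\}$. Let $I$ be a set of coordinates of $\xi_2,\dots,\xi_T$, and let $w\in\{\pm1\}^I$ be random, with a law that depends on $s$. Fix $0<\theta\le1/2$. Given $(s,w)$, each coordinate $i\in I$ has mean $\theta w_i$, and the other coordinates have mean zero.

We call $U\subseteq I$ *silent* if $(w_i)_{i\in U}$ is independent of $s$.

**Lemma 2** *Fix nonnegative integers $u,\bar N_2,\dots,\bar N_T$. Form a random set $R\subseteq I$ by including the coordinates independently, those of stage $t$ with probability $\min\{1,2\theta\sqrt{\bar N_t}\}$. Suppose that the following event has probability at least $3/4$: for every choice of at most $u$ stages, the union of $R$ with the coordinates of $I$ in those stages is silent.*

*Then a method that never has $N_t>\bar N_t$ at more than $u$ stages identifies $s$ with probability at most $5/8$.*

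In our examples the model does not depend on $(s,w)$, and every $\epsilon$-solution reveals $s$. Since $5/8<2/3$, a method as in lemma 2 is then not reliable. In particular, if the hypothesis holds with all $\bar N_t$ equal to $\bar N$, then

$$\Sigma_{\rm ad}(\epsilon)\ge(u+1)(\bar N+1).\tag{5}$$

## 3 Sample Complexity for Deterministic Designs

**Theorem 1** *Let $T\ge2$, $n\ge1$, $M\ge256n^2\sigma$ and $0<\epsilon\le\sigma/80$. Then*

$$c\,(T-1)N_*\le\Sigma_{\rm det}(\epsilon)\le C\,(T-1)N_*,\qquad (cN_*)^{T-1}\le\Pi_{\rm obl}(\epsilon)\le(CN_*)^{T-1},$$

*where $c>0$ is an absolute constant and $C$ depends only on $\gamma$ and $\beta$.*

We use a standard consequence of the Gilbert–Varshamov argument, also proved in appendix A.

**Lemma 3** *For every $\ell\ge1$ there are nonempty sets $A_0,A_1\subseteq\{\pm1\}^\ell$, at Hamming distance at least $\ell/10$ from each other, such that a uniform element of either set is uniform on any set of fewer than $\ell/10$ coordinates.*

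**Proof of Theorem 1:** The upper bounds follow from proposition 1. For the lower bounds, put

$$m_0:=\Big\lfloor\log_4\frac{M}{64n\sigma}\Big\rfloor,\qquad m:=nm_0 .$$

The hypothesis on $M$ gives $M/(64n\sigma)\ge\frac14\sqrt{M/\sigma}\ge(M/\sigma)^{1/4}\ge4$. Hence $m_0\ge1$ and $m\ge\frac1{16}n\log_2(M/\sigma)$.

*The model.* Let $S\subseteq\{2,\dots,T\}$ have $K$ elements, and let $h\le K$ be a positive integer such that

$$80\,\epsilon\,(h/K)\,2^{m_0(h-1)}\le\sigma.\tag{6}$$

Put $B:=\lfloor K/h\rfloor$, so that $K/2<Bh\le K$. Cut the first $Bh$ stages of $S$ into $B$ successive blocks of $h$ stages. Each block has $\ell:=mh$ coordinates. Take $A_0,A_1$ from lemma 3.

A path declares a guess $s'\in\{0,1\}$ and, for each block, a word of $A_{s'}$. Precisely, a node is a pair $(s',y)$ with $y\in A_{s'}$. Arcs preserve $s'$. They also preserve $y$, except after the last stage of a block, where any word of $A_{s'}$ may be chosen. At a stage of a block, $a(v)$ is $-\sigma/\sqrt m$ times the vector of the $m$ signs of $y$ that belong to that stage. At all other stages $a(v)=0$.

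*The distributions.* Choose any collection of at least $B/2$ blocks, which we call *used*, and let $I$ be the set of their coordinates. Given $s$, the restrictions of $w$ to the used blocks are independent and uniform in $A_s$. Put

$$\theta:=\frac{40\epsilon}{\sigma K\sqrt m}\le\frac12 .$$

Each declared sign that differs from $w$ increases the expected cost by $\lambda:=2\sigma\theta/\sqrt m=80\epsilon/(Km)$. With the right guess, all mismatches can be avoided. The wrong guess costs at least $(B/2)(\ell/10)\lambda=4\epsilon Bh/K>2\epsilon$ more. So every $\epsilon$-solution reveals $s$.

*Membership in $\mathcal C$.* Let $y_0$ consist of $s'$ and the signs of the current stage, if any, and let $y_1:=y$. Two nodes with the same guess have the same options after the current block. We may therefore take

$$g_0=2^{m_0+1},\quad g_1=2^{m_0h},\quad a_{\max}=\sigma\sqrt m,\quad \omega_0=B\ell\lambda\le\sigma,\quad \omega_1=\ell\lambda=80\epsilon h/K .$$

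By (6), the maximum in (4) is at most $8\cdot4^{m_0}\sigma$. Since $\sqrt{m_0}\le2^{m_0-1}$, we also have $8g_0a_{\max}\le8\cdot4^{m_0}\sigma\sqrt n$. The left side of (4) is thus at most $64n4^{m_0}\sigma\le M$, and lemma 1 applies.

*Hiding the secret.* Now take $h:=1+\lfloor(\log_2K)/(4m_0)\rfloor$. Then $h\le2^{m_0(h-1)}\le K^{1/4}$, which gives (6). Moreover, $B\le K\le16^\ell$.

Suppose that on this model a deterministic design satisfies

$$\sum_{t\in S}N_t\le c_0\,\sigma^2mK^3/\epsilon^2,\tag{7}$$

where $c_0$ is a small absolute constant. In at least half of the blocks, the average of $N_t$ is at most $4c_0\sigma^2mK^2/\epsilon^2$. Let these be the used blocks. This choice does not affect the model, and hence does not affect the design.

Apply lemma 2 with $\bar N_t=N_t$ and $u=0$. By concavity of the square root, the expected number of elements of $R$ in a used block is at most $160\sqrt{c_0}\,\ell$. With $q:=\lceil\ell/10\rceil$, the probability that the block contains at least $q$ of them is at most

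$$\frac{(160\sqrt{c_0}\,\ell)^q}{q!}\le(1600e\sqrt{c_0})^{q}\le64^{-\ell},$$

if $c_0$ is small enough. Since $B\,64^{-\ell}\le1/4$, with probability at least $3/4$ every used block contains fewer than $\ell/10$ elements of $R$. In that case $R$ is silent, by lemma 3. Therefore no reliable method satisfies (7).

*Conclusion.* Taking $S=\{2,\dots,T\}$ proves the lower bound on $\Sigma_{\rm det}$.

For an oblivious method, arrange the sample sizes as $N_{(1)}\le\dots\le N_{(T-1)}$. They do not depend on the model, so for each $K$ we may take $S$ to be the $K$ stages with the smallest sizes. The failure of (7) gives $N_{(K)}\ge c_0\sigma^2mK^2/\epsilon^2$. Multiplying these inequalities, we obtain

$$\prod_{t=2}^TN_t\ge\Big(\frac{c_0\sigma^2m}{\epsilon^2}\Big)^{T-1}((T-1)!)^2\ge\Big(\frac{c_0\sigma^2m\,(T-1)^2}{e^2\epsilon^2}\Big)^{T-1}.\qquad\square$$

For deterministic designs, the exponent $3$ is already forced by small linear programs.

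**Example 1** Let $n\ge16$, $M\ge30\sigma$ and $\epsilon\le\sigma/80$. We show that a deterministic design needs at least $c\,\sigma^2(T-1)^3/(\epsilon\log T)^2$ observations to be reliable on the linear programs in $\mathcal C$.

Repeat the construction with $S=\{2,\dots,T\}$, $m=1$, $h=\lceil\log_2T\rceil$ and $\theta=5\epsilon h/(\sigma(T-1))$. Let $A_s$ be the set of words whose signs have product $(-1)^s$. A node now needs to store only $s'$, the current sign and the product of the earlier signs in its block. So there are at most $16$ arcs between two layers.

Relax the path to a unit flow. The decisions are then probability vectors on the arcs (on the nodes, at the first and last stages), linked by flow conservation. This is a linear program, and its value functions are the flow averages of (3).

Within a layer, $W$ varies by at most $2\sigma\theta(B+1)\le20\epsilon$, so (3) varies by at most $5\sigma$. We can therefore take $L_t=20\sigma$ and $D_t\le\sqrt2$. Condition (Mt.2) follows from Hoeffding's lemma. Condition (Mt.4) holds because the feasible sets are products of simplices, scaled by the incoming flow.

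The wrong guess forces a mismatch in every used block, at a total cost of at least $B\sigma\theta>2\epsilon$. Hence an $\epsilon$-solution puts more than half of its mass on the right guess.

Suppose that $\sum_tN_t\le\sigma^2(T-1)^3/(160\epsilon h)^2$. Then in at least half of the blocks the average inclusion probability for $R$ is at most $1/8$, and we use these blocks. Each of them is entirely contained in $R$ with probability at most $8^{-h}$. If none is, then $R$ is silent. Since $B8^{-h}\le1/4$, lemma 2 applies with $\bar N_t=N_t$ and $u=0$. $\square$

## 4 Sample Complexity for Adaptive Methods

The instances of theorem 1 are easy for a randomized method, which can examine a few random blocks closely. When $\epsilon$ is very small, we can prevent this by using a single block.

**Theorem 2** *Let $T\ge2$, $M\ge256n^2\sigma$ and $0<\epsilon\le\sigma(\sigma/M)^{T/2}$. Then, with constants as in theorem 1,*

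$$c\,(T-1)N_*\le\Sigma_{\rm ad}(\epsilon)\le C\,(T-1)N_* .$$

**Proof:** The upper bound follows from proposition 1. For the lower bound, use the construction of theorem 1 with $h=K=T-1$. Condition (6) holds because $2^{m_0}\le\sqrt{M/\sigma}$ and $80\sigma\le M$.

In lemma 2 take $\bar N:=\lfloor(160\theta)^{-2}\rfloor$ and $u:=\lfloor(T-1)/20\rfloor$. Then $\mathbb E|R|\le\ell/80$, so $|R|<\ell/20$ with probability at least $3/4$. Adding $u$ stages adds at most $\ell/20$ coordinates, and the resulting set is silent. By (5),

$$\Sigma_{\rm ad}(\epsilon)\ge\frac{T-1}{20\,(160\theta)^2}=\frac{\sigma^2m(T-1)^3}{20\cdot6400^2\,\epsilon^2}.\qquad\square$$

At a fixed tolerance this construction fails. It has exponentially many states, and they cannot be separated enough for (Mt.3) to hold.

Instead we share the secret among a bounded number of blocks, share each share among sub-blocks, and continue recursively. The state stores one set of coefficients for each level of the recursion. The influence of a level on the value function decreases geometrically with its depth, so its coefficients can be stored at a correspondingly fine scale of a Cantor set.

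For $k\ge1$, let $p$ be the least prime larger than $4(k+1)$. By Bertrand's postulate, $p<8(k+1)$. Define

$$b:=3(p-1),\qquad d:=3(p-1-k),\qquad \kappa_k:=\frac{\log((k+1)d^2)}{\log b}.\tag{8}$$

For example, $\kappa_1=\log1458/\log30>2.14$. In general $d\ge3b/4$ and $b<24(k+1)$, so

$$\kappa_k\ge2+\frac{\log(9(k+1)/16)}{\log(24(k+1))}\ge3-\frac{3.8}{\log(24(k+1))}>2.\tag{9}$$

In appendix B we prove the following result.

**Theorem 3** *For all integers $n,r\ge1$ there is a constant $c_{n,r}>0$ with the following property. If $T\ge2$, $M\ge\sigma$ and $0<\epsilon\le c_{n,r}\,\sigma\,(T-1)^{1-r}$, then*

$$\Sigma_{\rm ad}(\epsilon)\ge c_{n,r}\,\frac{\sigma^2}{\epsilon^2}\,(T-1)^{\kappa_{rn}} .$$

For $r=1$ the condition on $\epsilon$ does not involve $T$. Thus order $T^2$ observations are insufficient even with one decision variable per stage.

**Corollary 1** *Fix $\eta>0$ and $M\ge\sigma$.*

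*(a) There is a dimension $n$ such that, for every sufficiently small fixed $\epsilon$, we have $\Sigma_{\rm ad}(\epsilon)/T^{3-\eta}\to\infty$ as $T\to\infty$.*

*(b) For $n=1$, there are no constants $A,C$ such that $\Sigma_{\rm ad}(\epsilon)\le C\,T^{3-\eta}\epsilon^{-2}\log^A(1/\epsilon)$ for all $T\ge2$ and $\epsilon\le1/2$.*

**Proof:** By (9), there is $k\ge2$ with $\kappa_k>3-\eta$. For (a), apply theorem 3 with $(n,r)=(k,1)$. For (b), apply it with $(n,r)=(1,k)$ and $\epsilon=c_{1,k}\sigma(T-1)^{1-k}$, and let $T\to\infty$. $\square$

The lower bounds do not rely on discrete feasible sets or on irregular costs.

**Proposition 2** *Consider the stagewise independent problems that satisfy (Mt.2) and in which every $x_t$ ranges freely over $[0,1]^n$, with costs $F_1(x_1)$ and $F_t(x_{t-1},x_t,\xi_t)$ that are $M/\sqrt n$-Lipschitz in each decision. Under their respective hypotheses, the lower bounds of theorems 1, 2 and 3 also hold for this class.*

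**Proof:** Place the nodes of the path problem as in lemma 1, and let $\Lambda:=M/(4\sqrt n)$. Define $F_1(x):=2\Lambda\operatorname{dist}(x,V_2)$ and

$$F_t(x,y,\xi):=\min_{(v,v')}\{\langle a(v),\xi\rangle+\Lambda\|x-v\|+\Lambda\|y-v'\|\},$$

where the minimum is over the arcs from $V_t$ to $V_{t+1}$. For $t=T$, minimize over $v\in V_T$ and omit the last term. Denote the new value functions by tildes.

Suppose that $\tilde{\mathcal Q}_{t+1}$ is $\Lambda$-Lipschitz and equals $W$ on $V_{t+1}$. Then $\min_y\{\Lambda\|y-v'\|+\tilde{\mathcal Q}_{t+1}(y)\}=W(v')$, and so

$$\tilde Q_t(x,\xi)=\min_{v\in V_t}\{Q_t(v,\xi)+\Lambda\|x-v\|\}.$$

This function is $\Lambda$-Lipschitz, and by lemma 1 it agrees with $Q_t$ on $V_t$. The formula is immediate for $t=T$, so it holds for all $t$ by backward induction.

Changing one coordinate of $\xi$ changes $\tilde Q_t$ by at most $2\sigma/\sqrt m$. The bounded differences inequality therefore gives (Mt.2).

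Finally, the new objective equals $W$ on $V_2$, and its value at any $x$ is at least $W(v)$ for a nearest node $v$. Hence a nearest node to an $\epsilon$-solution is an $\epsilon$-solution of the path problem. $\square$

## 5 Concluding Remarks and Future Work

Under the hypotheses of theorem 1, the factor $(T-1)^{2(T-1)}$ found in [10] is a property of the class of problems. It persists for every oblivious method, even in dimension one. Randomized and adaptive sampling can lower the exponent $3$ of the total sample size by at most $O(1/\log n)$.

Several questions remain. For fixed $n$ and small fixed $\epsilon$, we have shown only that the adaptive exponent lies in $[\kappa_n,3]$, and we do not know its value. Our adaptive bounds concern $\sum_tN_t$ and not $\prod_tN_t$. Apart from example 1, the instances are nonconvex. We have kept the confidence level fixed, and the constants in our lower bounds are very small.

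## Appendices

### Appendix A - Proofs of the Technical Lemmas

**Proof of Lemma 1:** Identify $y_j$ with an element of $\{0,\dots,g_j-1\}^n$. Put $\delta_{-1}:=1$ and $\delta_j:=\prod_{i\le j}(2g_i)^{-1}$, and place the node at $\sum_j2\delta_jy_j$.

We have $2\delta_i(g_i-1)\le\delta_{i-1}-\delta_i$. So the point lies in $[0,1]^n$, and the terms after position $j$ contribute between $0$ and $\delta_j$ to each coordinate. Nodes whose addresses first differ in position $j$ are therefore at distance at least $\delta_j$. Their values in (3) differ by at most $\omega_j$ if $j\ge1$, and by at most $\omega_0+4a_{\max}$ if $j=0$. By (4), this gives the stated Lipschitz constant.

In (1) the cost of stage $t$ must be a function of $x_t$ and $\xi_t$. To arrange this, let $X_1:=V_2$ and $F_1:=0$. For $2\le t<T$, represent the arcs $(v,v')$ from $V_t$ to $V_{t+1}$ by distinct points, each within distance $\delta_J/4$ of its head $v'$. These points form $\mathcal X_t$. The feasible ones are the arcs that leave the node reached by $x_{t-1}$, and their cost is $\langle a(v),\xi_t\rangle$. The last decision just records the node of $V_T$ and pays its cost. Extend the costs continuously from these finite sets.

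The value function at a point of $\mathcal X_t$ depends only on the head of its arc. Distances between points with different heads have shrunk by at most a factor $2$, and $D_t\le2\sqrt n$. So (Mt.3) holds with the constant $\chi_t=M/(2\sqrt n)$. Condition (Mt.2) follows from (3) and Hoeffding's lemma, since $\|a(v)\|\le\sigma$. The other conditions hold because the sets are finite. $\square$

**Proof of Lemma 2:** Consider a coordinate $i\in I$ of stage $t$. Let $P_\pm$ be the law of its first $\bar N_t$ observations when $w_i=\pm1$. The Kullback–Leibler divergence of one observation is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ is at most $\rho_t:=\min\{1,2\theta\sqrt{\bar N_t}\}$. Hence

$$P_\pm=(1-\rho_t)P_0+\rho_tP'_\pm$$

for some probability measures $P_0,P'_+,P'_-$. We may thus generate these observations from $P_0$ when $i\notin R$, and from $P'_{w_i}$ when $i\in R$. Later observations are generated from $w_i$ and fresh random numbers.

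Condition on $R$, on the random numbers used to generate the observations, and on those used by the method. All of these are independent of $(s,w)$. The method becomes a deterministic decision tree that reads entries of $w$. It first reads the entries in $R$. It reads the other entries of stage $t$ only if it draws more than $\bar N_t$ observations there.

On the event in the statement, every attainable leaf of this tree prescribes the values of $w$ on a silent set. The leaf then has the same probability under $s=0$ and $s=1$, and the guess is correct with conditional probability $1/2$. The overall probability of success is at most $\frac34\cdot\frac12+\frac14=\frac58$. $\square$

**Proof of Lemma 3:** Work in $\mathbb F_2^\ell$, and call a word *light* if its weight is less than $\ell/10$. The binary entropy of $1/10$ is less than $1/2$, so the number $\nu$ of light words satisfies $\nu<2^{\ell/2}$.

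Let $G$ be a maximal subspace that contains no nonzero light word. By maximality, every coset of $G$ contains a light word. Hence $A_0:=G^\perp$ has at most $\nu$ elements. Its projection on any set of fewer than $\ell/10$ coordinates is onto, since otherwise a nonzero word of $G$ would be supported there.

As $\nu^2<2^\ell$, some word $z$ is at distance at least $\ell/10$ from $A_0$. Take $A_1:=z+A_0$ and convert bits to signs. $\square$

### Appendix B - Proof of Theorem 3

Let $k:=rn$ and $q:=k+1$, and take $p,b,d$ from (8). Since $p\ge11$, we have $d\ge9(p-1)/4\ge2p$. Put $\sigma':=\sigma/(160p\sqrt n)$. We choose $c_{n,r}$ so small that the hypothesis on $\epsilon$ implies

$$\epsilon\,d\,(T-1)^{r-1}\le\sigma'.\tag{10}$$

Let $J\ge0$ be the largest integer with $b^J\le T-1$. Consider the complete $b$-ary tree of depth $J$, and identify its leaves, from left to right, with the stages $2,\dots,b^J+1$. Each remaining stage has a single node of cost zero.

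A *labelling* gives every vertex of this tree a symbol in $\mathbb F_p$, the symbol of the root being $0$ or $1$. It also gives every internal vertex a polynomial $\pi$ over $\mathbb F_p$ of degree at most $k$. We require that the symbol of the vertex be $\pi(0)$, and that the symbols of its children be $\pi(1),\dots,\pi(p-1)$, each repeated three times. A labelling is specified freely by the root symbol and the $k$ nonconstant coefficients at each internal vertex.

*The model.* At a leaf, a node of the path problem is a tuple $(s',y_1,\dots,y_J)$. Here $s'\in\{0,1\}$ is the root symbol, and $y_j\in\mathbb F_p^k$ lists the nonconstant coefficients at the ancestor of depth $j-1$. Arcs between consecutive leaves preserve $s'$ and the coefficients at their common ancestors. The other coefficients are free. Paths therefore correspond exactly to labellings.

A node $v$ determines a declared symbol $y$ at its leaf. Let $\xi_t$ have $m=p$ coordinates, indexed by $\mathbb F_p$, and put $a(v):=-\sigma'e_y$, where $e_y$ is the corresponding unit vector.

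*The distributions.* Draw a hidden labelling with root symbol $s$ and independent uniform nonconstant coefficients. At each leaf, let $w_i=1$ at the coordinate of the hidden symbol and $w_i=-1$ at the others. Put

$$\theta:=\frac{\epsilon}{\sigma'd^J},$$

which is at most $1/2$ by (10). Each leaf with a wrong declared symbol increases the expected cost by $\lambda:=2\sigma'\theta=2\epsilon d^{-J}$.

**Claim 1:** *Fix the declared symbol at a vertex of height $i$. The least possible number of wrong leaves in its subtree is $0$ if that symbol is right, and exactly $d^i$ otherwise.*

If the symbol is right, copy the hidden labelling. For a wrong symbol we use induction, the case $i=0$ being clear. The declared and hidden polynomials have different constant terms, so they agree at no more than $k$ of the points $1,\dots,p-1$. By interpolation, agreement at $k$ points can be achieved. The least number of wrong children is thus $3(p-1-k)=d$. Their subtrees can be labelled independently, which proves the claim.

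In particular, the wrong guess at the root costs $\lambda d^J=2\epsilon$. So every $\epsilon$-solution reveals $s$.

**Claim 2:** *These instances belong to $\mathcal C$.*

Fix a leaf and a node $v$ at that leaf. For $1\le j\le J$, consider the vertex of depth $j$ on the way from the root to the leaf. Let $z_j\le b$ be the number of its siblings to the right whose declared symbols are wrong. This number depends on $v$ only through $s',y_1,\dots,y_j$.

The subtrees of all these siblings partition the later leaves, and their coefficients are still free. By claim 1, up to a constant that depends only on the layer,

$$W(v)=\lambda\,\mathbf 1[y\text{ is wrong}]+2\epsilon\sum_{j=1}^Jz_jd^{-j}.$$

Give $v$ the address $(y_0,y_1,\dots,y_J)$, where $y_0:=(s',y)$. We may take $g_0=2p$, $g_j=p^r$ for $j\ge1$, and $a_{\max}=\sigma'$. Since $b\le4d/3$ and $\sum_{i\ge j}d^{-i}\le2d^{-j}$, hypothesis (b) of lemma 1 holds with

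$$\omega_0=8\epsilon,\qquad \omega_j=6\epsilon d^{1-j}\quad(j\ge1).$$

For $j\ge1$, the inequalities $2p\le d$ and $p^J\le T-1$, together with (10), give

$$\omega_j\prod_{i=0}^j(2g_i)=12g_0\,\epsilon d\Big(\frac{2p^r}{d}\Big)^j\le12g_0\,\epsilon d\,(T-1)^{r-1}\le12g_0\sigma'.$$

The bound $12g_0\sigma'$ also holds for $j=0$. The left side of (4) is therefore at most $80\sqrt n\,g_0\sigma'=\sigma\le M$, and the claim follows from lemma 1.

Next we describe which sets of leaves can reveal the secret. Choose $q$ children of the root, then $q$ children of each chosen vertex, and continue down to the leaves. We call the resulting set of $q^J$ leaves *critical*.

**Claim 3:** *If a set $U$ of leaves contains no critical set, then the joint law of its hidden symbols does not depend on the root symbol.*

We argue by induction on the height, allowing any root symbol in $\mathbb F_p$. At height zero, $U$ is empty.

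Otherwise, call a child of the root *exposed* if $U$ contains a critical set of its subtree. There are at most $k$ exposed children. Given the symbols of the children, their subtrees are independent. By induction, the part of $U$ below an unexposed child has a law that does not depend on that child's symbol.

The symbols of the exposed children are values of $\pi$ at no more than $k$ distinct nonzero points. The values at such points are independent and uniform, whatever $\pi(0)$ is. This proves the claim.

We can now apply lemma 2. Put

$$\rho:=4^{-b-3},\qquad \bar N:=\Big\lfloor\Big(\frac{\rho}{2p\theta}\Big)^2\Big\rfloor,\qquad u:=\lfloor q^J/2\rfloor .$$

Call a leaf *touched* if one of its coordinates lies in $R$. Leaves are touched independently, each with probability at most $2p\theta\sqrt{\bar N}\le\rho$.

The number of critical sets is $\binom bq^{1+q+\dots+q^{J-1}}\le2^{bq^J}$. At least half of the leaves of a given critical set are touched with probability at most $2^{q^J}\rho^{q^J/2}$. The probability that this happens for some critical set is therefore at most

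$$(2^{b+1}\sqrt\rho)^{q^J}=4^{-q^J}\le1/4 .$$

Outside this event, the touched leaves together with any $u$ further leaves contain no critical set. By claim 3, the set of all their coordinates is silent. Hence (5) yields

$$\Sigma_{\rm ad}(\epsilon)\ge\frac{q^J}{2}\Big(\frac{\rho}{2p\theta}\Big)^2=\frac{\rho^2\sigma'^2}{8p^2\epsilon^2}\,(qd^2)^J .$$

Finally, $(qd^2)^J=b^{J\kappa_k}\ge((T-1)/b)^{\kappa_k}$. Since $\rho$, $p$, $b$ and $\sigma'/\sigma$ depend only on $n$ and $r$, theorem 3 is proved. $\square$

### Appendix C - Proof of Proposition 1

Below, $C$ denotes constants that depend only on $\gamma$ and $\beta$. Let all sample sizes equal $N$, and let $\hat f$ be the SAA objective. We use three known facts.

(i) Almost surely, $\sup_{X_1}|\hat f-f|\le\sum_{t=1}^{T-1}Z_t$, where

$$Z_t:=\sup_{x\in\mathcal X_t}\Big|\frac1N\sum_{j=1}^NQ_{t+1}(x,\xi_{t+1}^j)-\mathcal Q_{t+1}(x)\Big|.$$

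This is inequality (63) of [10].

(ii) For $0<\varrho<D$, a subset of $\mathbb R^n$ of diameter $D$ has a $\varrho$-net with at most $(5D/\varrho)^n$ points [10, Lemma 4].

(iii) Let a pointwise measurable class of functions have envelope $G$. Suppose that, for every finitely supported probability $\nu$, it can be covered by $\mathcal N(u)$ balls of $L^2(\nu)$ with radius $u\|G\|_{L^2(\nu)}$. Then the expected uniform deviation of its sample means from their expectations is at most an absolute constant times

$$(\mathbb EG^2/N)^{1/2}\int_0^1\sqrt{1+\log\mathcal N(u)}\,du .$$

This is [14, Theorem 2.14.1].

We first bound $\mathbb E\chi_t^2$. By (Mt.3), there is $z$ with $z\gamma L_t-\log\mathbb Ee^{z\chi_t}\ge\beta/2$. Jensen's inequality shows that $L_t>0$ and $z\ge z_0:=\beta/(2(\gamma-1)L_t)$. It also gives

$$\mathbb Ee^{z_0\chi_t}\le(\mathbb Ee^{z\chi_t})^{z_0/z}\le e^{z_0\gamma L_t}.$$

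Hence $\mathbb E\chi_t^2\le2z_0^{-2}e^{z_0\gamma L_t}\le CL_t^2$.

We claim that $\mathbb EZ_t\le C\sigma\sqrt{n\log(M/\sigma)/N}$. If $D_t=0$, this follows from (Mt.2). Otherwise, take a net of radius $\varrho:=D_t\sigma/M$. By (ii) and (Mt.2), the expected largest deviation on the net is at most $\sigma\sqrt{2\log(2(5M/\sigma)^n)/N}$.

It remains to control the differences $Q_{t+1}(x,\cdot)-Q_{t+1}(x',\cdot)$ with $\|x-x'\|\le\varrho$. They have envelope $\varrho\chi_t$. Rounding $x$ and $x'$ to a net of radius $u\varrho/2$ shows that we may take $\mathcal N(u)=(10M/(u\sigma))^{2n}$. Since $\varrho L_t\le\sigma$, fact (iii) proves the claim.

By Markov's inequality, if $N\ge CN_*$ then $\sum_tZ_t\le\epsilon/4$ with probability at least $2/3$. On this event, (i) shows that $\epsilon/2$-solutions of the SAA problem exist and that all of them are $\epsilon$-solutions of (1). $\square$
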